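# Near-Optimal Quantum Ridge Regression and Risk Minimization via Non-Oblivious Randomized Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to the entries of a data matrix a quantum algorithm needs in order to learn a linear model of bounded Euclidean norm. For Ridge regression with $d$ features and accuracy $\epsilon$, the classical complexity in high dimension is $\tilde\Theta(d/\epsilon^2)$. Chen and de Wolf proved a quantum lower bound of $\Omega(d/\epsilon)$ and left open whether the classical dependence on $\epsilon$ can be improved. We settle this question with an algorithm that uses $\tilde O(d/\epsilon)$ queries and time, for the squared loss and for every other smooth convex loss. For nonsmooth convex Lipschitz losses, such as the hinge loss, we obtain $\tilde O(d/\epsilon+\epsilon^{-4})$ queries. A lower bound shows that both results are optimal in high dimension up to logarithmic factors. Our approach builds on non-oblivious randomized reduction. A small sketch drawn from the data captures the geometry of the problem, after which only polylogarithmically many quantum estimates of $d$-dimensional vectors are needed.

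## Introduction

When data have many features, reading them can be the main cost of learning. A basic example is Ridge regression, which minimizes the squared loss over the Euclidean unit ball. Classically, $\tilde O(d/\epsilon^2)$ entries of the data matrix suffice to find an $\epsilon$-minimizer, and in high dimension this is necessary (Hazan and Koren 2012). Chen and de Wolf (2023) studied the same problem when entries can be queried in superposition. They proved that $\Omega(d/\epsilon)$ queries are needed, and asked whether a quantum algorithm can improve the dependence on $\epsilon$. To our knowledge, the classical bound has remained the best known bound that is linear in $d$.

Quantum algorithms estimate averages quadratically faster than classical ones, but this alone does not answer the question. A sufficiently accurate gradient costs $\tilde O(d/\epsilon)$ queries, which is already the whole budget. Standard first-order methods need polynomially many gradients, since the data may be badly conditioned.

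We remove this obstacle using the non-oblivious randomized reduction (NOR) of Xu et al. (2017). They learn in the range of a sketch $Y=X\Omega$ of the data matrix $X$. By comparing dual problems, they show that the cost of the reduction is governed by the *spectral* norm of what the sketch misses. For normalized data, this norm becomes small at a sketch size that depends essentially only on $\epsilon$. Moreover, a sketch formed by sampling can be read without touching the rest of the data. We therefore take the curvature of the problem from such a sketch, and use quantum estimation only for first-order information. The resulting query bounds are as follows.

| Loss | Previous upper bound | This paper | Optimal up to logarithms for |
|---|---|---|---|
| Squared (Ridge), logistic | $\tilde O(d/\epsilon^2)$ | $\tilde O(d/\epsilon)$ | $d\ge100/\epsilon$ |
| Hinge, absolute | $\tilde O(d/\epsilon^2)$ | $\tilde O(d/\epsilon+\epsilon^{-4})$ | $d\ge\epsilon^{-3}$ |

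The output is an explicit classical vector. We make no assumption on rank, sparsity or conditioning.

## Related Work

Many quantum regression algorithms output a quantum state and depend on a condition number; Chen and de Wolf (2023) discuss this line of work. Algorithms based on quantum row sparsification (Apers and Gribling 2023; Liu and Ji 2025) target problems with many examples, and their cost on dense data is superlinear in $d$. Sidford and Zhang (2023) improve the dependence on $\epsilon$ in stochastic convex optimization, at a polynomial price in $d$ and with an oracle that returns whole gradients. Li, Chakrabarti, and Wu (2019) use entry queries, but for maximum-margin objectives rather than average losses.

Besides the idea of Xu et al. (2017), we use several known techniques. The sampling estimator for inner products appears in Clarkson, Hazan, and Woodruff (2012) and Hazan and Koren (2012). Our gradient estimator is a multilevel Monte Carlo method (Giles 2008), whose quantum version for nested expectations is due to Blanchet et al. (2025). Correcting a subsampled objective by an accurate gradient underlies SVRG (Johnson and Zhang 2013; Xiao and Zhang 2014), DANE (Shamir, Srebro, and Zhang 2014) and the iterative Hessian sketch (Pilanci and Wainwright 2016). We analyze this step through stability (Bousquet and Elisseeff 2002).

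Our second algorithm combines smoothing (Nesterov 2005) with iterated dual recovery (Zhang et al. 2014). Classical dual recovery multiplies by the data matrix exactly. We can afford only products so coarse that they may displace the model by nearly its own norm, and we show that these errors never need to be removed.

## Preliminaries

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $\|x_i\|\le1$, and let $y_1,\dots,y_n$ be the labels. Unmarked vector norms are Euclidean, and $\|v\|_H^2=v^\top Hv$. For a known loss $\ell(z,y)$ that is convex in $z$, write $\ell_i(z)=\ell(z,y_i)$ and
$$L(w)=\frac1n\sum_{i=1}^n\ell_i(w^\top x_i),\qquad F_\lambda(w)=L(w)+\frac\lambda2\|w\|^2 .$$
Let $\mathbb B$ be the unit ball and let $w_*$ minimize $L$ over $\mathbb B$. For $\epsilon\in(0,1]$, an *$\epsilon$-minimizer* is a vector $w\in\mathbb B$ with $L(w)\le L(w_*)+\epsilon$.

We call the loss *smooth* if each $\ell_i'$ is $1$-Lipschitz and $|\ell_i'(0)|\le1$. Ridge is the case $\ell(z,y)=(z-y)^2/2$ with $|y|\le1$. We call the loss *Lipschitz* if each $\ell_i$ is $1$-Lipschitz. We will often use
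$$s_j^2=\frac1n\sum_{i=1}^nX_{ji}^2,\qquad\text{which satisfy}\quad\sum_{j=1}^ds_j^2\le1 .$$

We work in the model of Chen and de Wolf (2023). A query returns one entry $X_{ji}$ or one label, and may be made in superposition. Algorithms must succeed with probability $9/10$. Time counts queries, elementary operations, and accesses to a quantum-readable classical memory. As in their paper, numbers have polylogarithmically many bits and rounding is ignored. For time bounds we assume that $\ell'$ can be evaluated in polylogarithmic time. The notation $\tilde O$ hides polylogarithmic factors in $d$, $n$, the inverse accuracy and the inverse failure probability.

## Quantum Estimation without Reduction

We first describe what quantum estimation gives on its own. The following lemma is the main theorem of Kothari and O'Donnell (2023), amplified by taking medians.

**Lemma 1 (Mean estimation).** *Suppose that measuring the output of a quantum circuit $U$ gives a real random variable $Z$ of variance $\sigma^2$. For any $t\ge1$, with $O(t\log(2/\delta))$ controlled calls to $U$ and $U^{-1}$, one can estimate $\mathrm EZ$ within $\sigma/t$ with probability $1-\delta$. No knowledge of $\sigma$ is required, and the overhead in gates is polylogarithmic.*

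Applying Lemma 1 to each coordinate gives the two estimates that we need. All proofs are in the appendix.

**Lemma 2.** *Given query access to $M\in\mathbb R^{p\times q}$, a known vector $v$, and $t\ge1$, one can find $r$ with $\|r-Mv\|\le\|M\|_F\|v\|/t$, with probability $1-\delta$, using $O(pt\log(2p/\delta))$ queries.*

**Lemma 3.** *Suppose the loss is smooth. Given $w\in\mathbb B$ and $\gamma\in(0,1)$, one can find $g$ with $\|g\|\le2$ and $\mathrm E\|g-\nabla L(w)\|\le\gamma$ in $\tilde O(d/\gamma)$ queries and time.*

**Remark:** Projected gradient descent would call Lemma 3 about $1/\epsilon$ times with $\gamma\approx\epsilon$, which only recovers the classical bound $\tilde O(d/\epsilon^2)$. The purpose of the reduction is to make the number of calls logarithmic.

## Non-Oblivious Reduction with Quantum Queries

### Matrix Approximation Error

We use the following standard guarantee for column sampling.

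**Lemma 4.** *Let $M\in\mathbb R^{p\times q}$ have columns $M_j$, and let $\pi$ be a distribution with $\pi_j\ge\|M_j\|^2/3$. Let $Y=M\Omega$ consist of $m$ independent columns $M_j/\sqrt{m\pi_j}$ with $j\sim\pi$. For $\rho\in(0,1]$ and a suitable $m=O(\rho^{-1}\log(2p/\delta))$, with probability $1-\delta$,*
$$\tfrac12(MM^\top+\rho I)\preceq YY^\top+\rho I\preceq\tfrac32(MM^\top+\rho I).\tag{1}$$
*In particular $\|M-P_YM\|_2^2\le\rho$, where $P_Y$ projects onto the range of $Y$.*

**Remark:** Take $M=X/\sqrt n$ and $\rho=\epsilon$. Outside the span of $\tilde O(1/\epsilon)$ random examples, a smooth loss has less curvature than a regularizer of weight $\epsilon$. Reading these examples costs $\tilde O(d/\epsilon)$ queries, the same as one quantum gradient.

### Smooth Losses

The reduced problem of Xu et al. (2017) involves the projections of all examples, which we cannot afford to compute. Instead, we summarize the unsampled examples by an estimate $g$ of the gradient at the current model $u$. Define
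$$D_i(w)=\ell_i(w^\top x_i)-\ell_i(u^\top x_i)-\ell_i'(u^\top x_i)(w-u)^\top x_i .$$
For sampled indices $i_1,\dots,i_m$, our reduced problem is
$$\min_{w\in\mathbb B}\;Q(w)=g^\top w+\frac1m\sum_{k=1}^mD_{i_k}(w)+\frac\lambda2\|w\|^2.\tag{2}$$
Projecting $w$ onto the span of $x_{i_1},\dots,x_{i_m},g$ preserves the first two terms and does not increase the norm. Thus (2) is a problem on the NOR subspace enlarged by one direction.

> **Algorithm 1: Quantum NOR for smooth losses**
>
> Set $\lambda=\epsilon$, $m=\lceil24/\lambda\rceil$, $\gamma=\epsilon/260$ and $u=0$. Repeat $\lceil\log_2(1/\gamma)\rceil$ times:
> 1. Obtain $g$ from Lemma 3 at $u$, with accuracy $\gamma$.
> 2. Draw $i_1,\dots,i_m$ independently and uniformly, and read these examples and their labels.
> 3. Replace $u$ by the solution of (2).
>
> Output $u$.

Let $\Delta(w)=F_\lambda(w)-\min_{\mathbb B}F_\lambda$. Each stage halves this error, up to the error in $g$.

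**Lemma 5.** *Suppose the loss is smooth and $m\ge24/\lambda$. For fixed $u\in\mathbb B$ and $g$, the solution $w$ of (2) satisfies*
$$\mathrm E\,\Delta(w)\le\tfrac12\Delta(u)+3\|g-\nabla L(u)\| .$$

Together with Lemma 3, this gives our main result.

**Theorem 1.** *For every smooth loss, and in particular for Ridge, an $\epsilon$-minimizer can be found with probability $9/10$ using $\tilde O(d/\epsilon)$ quantum queries and time.*

**Remark:** Theorem 1 matches the lower bound of Chen and de Wolf (2023) up to logarithmic factors. For the squared loss, (1) explains the fast convergence: with a logarithmic factor more samples, $Q$ and $F_\lambda$ have comparable Hessians, so each stage is an approximate Newton step. We prove Lemma 5 by stability in order to cover losses whose Hessian varies.

### Lipschitz Losses

For Lipschitz losses, Xu et al. (2017) bound the optimization error of NOR by $\|X-P_YX\|_2^2/(2\lambda n)$. With $\lambda\approx\epsilon$ this calls for $\rho\approx\epsilon^2$, and reading $1/\epsilon^2$ examples is too expensive. However, their proof uses the sketch only to approximate the Gram matrix in the dual problem. We can approximate that matrix by sampling *features* according to their norms, which gives a sketch whose size does not grow with $d$.

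Let $A=X/\sqrt n$ and $h(b)=\frac1n\sum_i\ell_i^*(\sqrt n\,b_i)$, where $\ell_i^*$ is the convex conjugate. Then $\|A\|_F\le1$, the domain of $h$ lies in the unit ball of $\mathbb R^n$, and
$$L(w)=\max_b\{b^\top A^\top w-h(b)\}.$$
Let $w_\lambda$ minimize $F_\lambda$ over $\mathbb R^d$. For a smoothing parameter $\eta>0$ and a *center* $c\in\mathbb R^d$, put $H=A^\top A/\lambda+\eta I$ and
$$b(c)=\arg\min_b\Big\{h(b)+\tfrac12\|b\|_H^2-c^\top Ab\Big\},\qquad w(c)=c-\frac{Ab(c)}\lambda .\tag{3}$$
These are the dual and primal solutions of a smoothed problem whose regularizer is centered at $c$.

**Lemma 6.** *For all $c$ and $c'$,*
$$F_\lambda(w(c))\le F_\lambda(w_\lambda)+\frac\eta2+\frac\lambda2\|c\|^2,\qquad\|b(c)-b(c')\|_H\le\sqrt\lambda\,\|c-c'\| .$$

Lemma 6 lets us overcome the main difficulty. With $\tilde O(d/\epsilon)$ queries we learn $Ab$ only within about $\epsilon$, so the recovered model $-Ab/\lambda$ has an error of order one. We treat this error as a move of the center, which costs only $O(\lambda)$. The algorithm then follows the moving solution.

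> **Algorithm 2: Quantum NOR for Lipschitz losses**
>
> The input is $\lambda$, $\eta$, the labels, and a sketch $Y$ of $A^\top$. Set $S=2(YY^\top/\lambda+\eta I)$, $T=\lceil6\ln(5/\eta^2)\rceil$, $\gamma=\eta/(2T)$, $w_0=0$ and $b_0=0$. For $t=0,\dots,T-1$:
> 1. By Lemma 2, find $r_t$ with $\|r_t-A^\top w_t\|\le\eta^2/14$.
> 2. Set $b_{t+1}=\arg\min_b\{h(b)+(\eta b_t-r_t)^\top b+\frac12\|b-b_t\|_S^2\}$.
> 3. By Lemma 2, find $p_t$ with $\|p_t-A(b_{t+1}-b_t)\|\le\gamma\|b_{t+1}-b_t\|$.
> 4. Set $w_{t+1}=w_t-p_t/\lambda$.
>
> Output $w_T$.

**Lemma 7.** *Let $\eta\le1/2$ and $\eta\le\lambda\le4$. Suppose that $Y$ satisfies (1) with $M=A^\top$ and $\rho=\eta^2$, and that all estimates in Algorithm 2 succeed. Then $F_\lambda(w_T)\le F_\lambda(w_\lambda)+5\eta$, and the number of queries is $\tilde O\big(d/\eta+n(1+\|w_\lambda\|)/\eta^2\big)$.*

Subsampling the examples and searching over $\lambda$ gives the following.

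**Theorem 2.** *For every Lipschitz loss, an $\epsilon$-minimizer can be found with probability $9/10$ using $\tilde O(d/\epsilon+\epsilon^{-4})$ quantum queries.*

**Remark:** Theorem 2 bounds queries only. It improves on $d/\epsilon^2$ when $d\gg\epsilon^{-2}$, and it equals $\tilde O(d/\epsilon)$ when $d\ge\epsilon^{-3}$.

### Lower Bound

Following the strategy of Chen and de Wolf (2023), we hide a small bias in each feature. This extends their bound to other losses at the cost of one logarithm.

**Theorem 3.** *Suppose there are a label $y$ and constants $a>0$ and $\beta\ge0$ such that*
$$-az\le\ell(z,y)-\ell(0,y)\le-az+\beta z^2/2\qquad\text{for }|z|\le1 .$$
*For all sufficiently small $\epsilon$ and all $d\ge100\beta/\epsilon$, finding an $\epsilon$-minimizer requires $\Omega\big(d/(\epsilon\log2d)\big)$ quantum queries.*

**Remark:** With $y=1$, the pair $(a,\beta)$ is $(1,1)$ for the squared loss, $(1/2,1/4)$ for the logistic loss, and $(1,0)$ for the hinge and absolute losses. This gives the last column of the table in the introduction.

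### Excess Risk Bound

Suppose the examples are drawn independently from a distribution, and let $\bar L$ be the expected loss. Both kinds of loss are $2$-Lipschitz on $[-1,1]$. The Rademacher bound for linear classes (Bartlett and Mendelson 2002) gives, with probability $0.99$,
$$\sup_{w\in\mathbb B}\big|L(w)-L(0)-\bar L(w)+\bar L(0)\big|=O(1/\sqrt n).\tag{4}$$
Taking $\epsilon=1/\sqrt n$ in Theorems 1 and 2 yields the following.

**Corollary 1.** *With probability at least $4/5$, excess risk $O(1/\sqrt n)$ over $\mathbb B$ is attained using $\tilde O(d\sqrt n)$ queries for smooth losses, and $\tilde O(d\sqrt n+n^2)$ queries for Lipschitz losses.*

## Conclusions

We have shown that the quantum complexity of Ridge regression is $\tilde\Theta(d/\epsilon)$ for $d\ge100/\epsilon$, which answers the question of Chen and de Wolf. The same query bound is tight for logistic regression in that range, and for the hinge and absolute losses when $d\ge\epsilon^{-3}$. Our upper bounds hold in every dimension, but we do not determine the optimal complexity below these thresholds.

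## References

- Ambainis, A. 2002. Quantum lower bounds by quantum arguments. *JCSS*.
- Apers, S., and Gribling, S. 2023. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
- Bartlett, P., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*.
- Blanchet, J.; Hamoudi, Y.; Szegedy, M.; and Wang, G. 2025. Quantum speedup of non-linear Monte Carlo problems. Preprint.
- Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *JMLR*.
- Chen, Y., and de Wolf, R. 2023. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*. arXiv:2110.13086.
- Clarkson, K.; Hazan, E.; and Woodruff, D. 2012. Sublinear optimization for machine learning. *JACM*.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- Hazan, E., and Koren, T. 2012. Linear regression with limited observation. *ICML*.
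- Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Kothari, R., and O'Donnell, R. 2023. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.
- Li, T.; Chakrabarti, S.; and Wu, X. 2019. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*.
- Liu, C., and Ji, Z. 2025. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757.
- Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Mathematical Programming*.
- Pilanci, M., and Wainwright, M. 2016. Iterative Hessian sketch. *JMLR*.
- Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sidford, A., and Zhang, C. 2023. Quantum speedups for stochastic optimization. *NeurIPS*.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
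- Xiao, L., and Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optimization*.
- Xu, Y.; Yang, H.; Zhang, L.; and Yang, T. 2017. Efficient non-oblivious randomized reduction for risk minimization with improved excess risk guarantee. *AAAI*. arXiv:1612.01663.
- Zhang, L.; Mahdavi, M.; Jin, R.; Yang, T.; and Zhu, S. 2014. Random projections for classification: A recovery approach. *IEEE Trans. Information Theory*.

## Appendix

### Proof of Lemma 2

If $v=0$, return $0$. Otherwise fix a row $j$, draw $k$ with probability $v_k^2/\|v\|^2$, and let $Z=M_{jk}\|v\|^2/v_k$. This takes one query, and
$$\mathrm EZ=(Mv)_j,\qquad\mathrm EZ^2\le\|v\|^2\sum_kM_{jk}^2 .$$
Apply Lemma 1 to each row with failure probability $\delta/p$, and sum the squared errors. ∎

### Proof of Lemma 3

Let $K=\lceil\log_2(4/\gamma)\rceil$. Given an index $i$, we define estimates $z_0,\dots,z_K$ of $w^\top x_i$. Set $z_0=0$. For $k\ge1$, apply Lemma 2 to the single row $x_i^\top$ with $t=2^{k+1}$ and $\delta=4^{-k}/8$, and clip the result to $[-1,1]$. This takes $O(k2^k)$ queries. The mean squared error is at most $4^{-k}/4+4\cdot4^{-k}/8$. Hence, for all $k\ge0$,
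$$\mathrm E\big[(z_k-w^\top x_i)^2\mid i\big]\le4^{-k}.\tag{5}$$

Now let $i$ be uniform, and define
$$Z_{j,0}=\ell_i'(0)X_{ji},\qquad Z_{j,k}=\big(\ell_i'(z_k)-\ell_i'(z_{k-1})\big)X_{ji}\quad(1\le k\le K).$$
After deferring measurements, $Z_{j,k}$ is the output of a circuit with $\tilde O(2^k)$ queries. Smoothness and (5) give
$$\mathrm EZ_{j,k}^2\le9\cdot4^{-k}s_j^2 .$$
The sum $\sum_k\mathrm EZ_{j,k}$ telescopes to the $j$th coordinate of $\mathrm E[\ell_i'(z_K)x_i]$. By (5), this vector is within $2^{-K}\le\gamma/4$ of $\nabla L(w)$.

Estimate each $\mathrm EZ_{j,k}$ by Lemma 1, with $t_k=\lceil12(K+1)2^{-k}/\gamma\rceil$ and failure probability $\gamma/(8d(K+1))$. Sum the estimates over $k$. With probability $1-\gamma/8$, every coordinate $j$ has estimation error at most $\gamma s_j/4$, so the resulting vector is within $\gamma/2$ of $\nabla L(w)$.

Let $g$ be its projection onto the ball of radius $2$, which contains $\nabla L(w)$. Then
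$$\mathrm E\|g-\nabla L(w)\|\le\gamma/2+4\cdot\gamma/8=\gamma .$$

Since $2^K\le8/\gamma$, the number of queries is $\tilde O(d\sum_kt_k2^k)=\tilde O(d/\gamma)$. A binary tree of partial sums of the squared coordinates of $w$ can be built in $\tilde O(d)$ time. It allows the sampling step of Lemma 2 to be performed coherently in polylogarithmic time (Chen and de Wolf 2023, Section 2.4). So the time is also $\tilde O(d/\gamma)$. ∎

### Proof of Lemma 4

Let $W=(MM^\top+\rho I)^{-1/2}$. The matrix $WYY^\top W$ is an average of $m$ independent copies of $WM_jM_j^\top W/\pi_j$. Each copy is positive semidefinite, has norm at most $3/\rho$, and has mean $WMM^\top W\preceq I$. Its second moment is therefore at most $(3/\rho)I$.

By the matrix Bernstein inequality (Tropp 2012), the average is within $1/2$ of its mean in spectral norm, except with probability $2p\exp(-\Omega(m\rho))$. This proves (1). For a unit vector $v$ orthogonal to the range of $Y$, the left inequality of (1) gives $\|M^\top v\|^2\le\rho$. ∎

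### Proof of Lemma 5

Let $f_i(v)=\ell_i(v^\top x_i)$, and let $\bar w$ minimize $F_\lambda$ over $\mathbb B$. Each $f_i$ is convex with a $1$-Lipschitz gradient. Hence, for $v\in\mathbb B$,
$$\frac1n\sum_i\|\nabla f_i(v)-\nabla f_i(\bar w)\|^2\le2\big[L(v)-L(\bar w)-\nabla L(\bar w)^\top(v-\bar w)\big]\le2\Delta(v).$$
The last step uses the optimality of $\bar w$, which gives
$$-\nabla L(\bar w)^\top(v-\bar w)\le\lambda\bar w^\top(v-\bar w)\le\tfrac\lambda2(\|v\|^2-\|\bar w\|^2).$$
Since $\nabla D_i(v)=\nabla f_i(v)-\nabla f_i(u)$, it follows that
$$\frac1n\sum_i\|\nabla D_i(v)\|^2\le4\big(\Delta(v)+\Delta(u)\big).\tag{6}$$

Let $w'$ solve (2) with $i_1$ replaced by an independent uniform index $i'$. Define
$$\Gamma=D_{i_1}(w')-D_{i_1}(w)+D_{i'}(w)-D_{i'}(w'),\qquad N=\|\nabla D_{i_1}(w')\|+\|\nabla D_{i'}(w)\| .$$
Adding the strong convexity inequalities of the two objectives at their minimizers gives $\lambda m\|w-w'\|^2\le\Gamma$. Convexity of the $D_i$ gives $\Gamma\le N\|w-w'\|$. Thus $\Gamma\le N^2/(\lambda m)$.

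The index $i_1$ is independent of $w'$, and $i'$ is independent of $w$. So (6) gives $\mathrm EN^2\le16(\mathrm E\Delta(w)+\Delta(u))$. Write $D=\frac1n\sum_iD_i$ and $\hat D=\frac1m\sum_kD_{i_k}$. By exchangeability,
$$\mathrm E\big[D(w)-\hat D(w)\big]=\tfrac12\mathrm E\Gamma\le\tfrac13\big(\mathrm E\Delta(w)+\Delta(u)\big).\tag{7}$$

Let $\bar Q$ be $Q$ with $\hat D$ replaced by $D$. Up to an additive constant,
$$\bar Q(v)=F_\lambda(v)+(g-\nabla L(u))^\top v .$$
Since $\mathrm EQ(w)\le\mathrm EQ(\bar w)=\bar Q(\bar w)$, the difference $\mathrm E\bar Q(w)-\bar Q(\bar w)$ is at most the right side of (7). Using $\|w-\bar w\|\le2$, we obtain
$$\mathrm E\Delta(w)\le2\|g-\nabla L(u)\|+\tfrac13\big(\mathrm E\Delta(w)+\Delta(u)\big).$$
Rearranging proves the lemma. ∎

### Proof of Theorem 1

We solve (2) approximately by Prox-SVRG (Xiao and Zhang 2014). Consider an average of $m$ convex functions with $1$-Lipschitz gradients, plus a $\lambda$-strongly convex term. Their method reduces the expected objective error by a factor $\zeta$ using $O((m+1/\lambda)\log(1/\zeta))$ component gradients and proximal steps.

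Here the strongly convex term is $g^\top w+\frac\lambda2\|w\|^2$ restricted to $\mathbb B$, so each step takes $\tilde O(d)$ time. The initial error is $O(1)$. In $\tilde O(d/\epsilon)$ time we thus reach expected error $\lambda\gamma^2/2$, which gives a point of $\mathbb B$ within expected distance $\gamma$ of the exact solution.

The function $F_\lambda$ is $3$-Lipschitz on $\mathbb B$. By Lemmas 3 and 5, the successive models therefore satisfy
$$\mathrm E\Delta(u_{t+1})\le\tfrac12\mathrm E\Delta(u_t)+6\gamma .$$
Initially $\Delta(0)\le\|\nabla L(0)\|\le1$. So the output $u$ has $\mathrm E\Delta(u)\le13\gamma=\epsilon/20$. By Markov's inequality, $\Delta(u)\le\epsilon/2$ with probability $9/10$, and then
$$L(u)\le F_\lambda(u)\le F_\lambda(w_*)+\epsilon/2\le L(w_*)+\epsilon .$$
Each of the $O(\log(2/\epsilon))$ stages costs $\tilde O(d/\gamma+dm)=\tilde O(d/\epsilon)$. ∎

### Proof of Lemma 6

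Define
$$L_\eta(w)=\max_b\Big\{b^\top A^\top w-h(b)-\frac\eta2\|b\|^2\Big\},\qquad\Phi_c(w)=L_\eta(w)+\frac\lambda2\|w-c\|^2 .$$
The domain of $h$ lies in the unit ball, so $\Phi_0\le F_\lambda\le\Phi_0+\eta/2$.

The optimality condition in (3) reads $A^\top w(c)-\eta b(c)\in\partial h(b(c))$. Hence $b(c)$ attains the maximum in $L_\eta(w(c))$, and
$$\nabla L_\eta(w(c))=Ab(c)=-\lambda(w(c)-c).$$
Thus $w(c)$ minimizes $\Phi_c$. The difference $\Phi_0(w)-\Phi_c(w)$ equals $\lambda c^\top w$ up to a constant, so strong convexity gives
$$\Phi_0(w(c))-\Phi_0(w_\lambda)\le\lambda c^\top(w(c)-w_\lambda)-\frac\lambda2\|w(c)-w_\lambda\|^2\le\frac\lambda2\|c\|^2 .$$
This proves the first claim.

For the second, let $v=b(c)-b(c')$. The two optimality conditions and the monotonicity of $\partial h$ give
$$\|v\|_H^2\le(c-c')^\top Av\le\sqrt\lambda\,\|c-c'\|\,\|v\|_H .\qquad∎$$

### Proof of Lemma 7

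Inequality (1) remains true when $\rho$ is increased from $\eta^2$ to $\lambda\eta$. Therefore
$$\eta I\preceq H\preceq S\preceq3H .$$
For the analysis, define
$$c_t=w_t+Ab_t/\lambda,\qquad e_t=\|b_t-b(c_t)\|_S,\qquad\nu=\eta^{3/2}/14 .$$
By (3),
$$\|w_t-w(c_t)\|=\|A(b_t-b(c_t))\|/\lambda\le e_t/\sqrt\lambda .\tag{8}$$

*The center stays small.* We have $c_0=0$, and Steps 3 and 4 give
$$\|c_{t+1}-c_t\|\le\gamma\|b_{t+1}-b_t\|/\lambda .\tag{9}$$
All $b_t$ lie in the unit ball, so $\|c_t\|\le2T\gamma/\lambda=\eta/\lambda$. Lemma 6 and strong convexity then give
$$F_\lambda(w(c_t))\le F_\lambda(w_\lambda)+\eta,\qquad\|w(c_t)-w_\lambda\|\le\sqrt2 .\tag{10}$$

*The dual error contracts.* Note that $\eta b_t-A^\top w_t=Hb_t-A^\top c_t$. So Step 2 is a proximal gradient step, in the norm $\|\cdot\|_S$, for problem (3) with center $c_t$. Its gradient error has $S^{-1}$-norm at most $\nu$.

The proximal map is nonexpansive in $\|\cdot\|_S$, and $b(c_t)$ is a fixed point of the exact step. The eigenvalues of $S^{-1/2}HS^{-1/2}$ lie in $[1/3,1]$. Hence
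$$\|b_{t+1}-b(c_t)\|_S\le\tfrac23e_t+\nu,\qquad\|b_{t+1}-b_t\|_S\le\tfrac53e_t+\nu .$$
Since $T\ge18$, we have $\gamma\le\sqrt{\lambda\eta}/36$. By Lemma 6 and (9),
$$\|b(c_{t+1})-b(c_t)\|_S\le\frac{\sqrt3\,\gamma}{\sqrt{\lambda\eta}}\|b_{t+1}-b_t\|_S\le\tfrac1{10}\big(\tfrac53e_t+\nu\big).$$
It follows that $e_{t+1}\le\frac56e_t+1.1\nu$, and so
$$e_t\le(5/6)^te_0+7\nu,\qquad e_0^2\le3\big(\lambda\|w(0)\|^2+\eta\big).\tag{11}$$

*Accuracy.* Since $\|w(0)\|\le1/\lambda$, we have $e_0^2\le6/\eta$. Also $(5/6)^T\le\eta^2/5$. Thus $e_T\le\eta^{3/2}$, and (8) gives $\|w_T-w(c_T)\|\le\eta$. The function $L$ is $1$-Lipschitz and $\lambda\|w(c_T)\|\le\eta+1\le2$. Therefore
$$F_\lambda(w_T)-F_\lambda(w(c_T))\le\eta+2\eta+\lambda\eta^2/2\le4\eta .$$
Together with (10), this gives the claimed accuracy.

*Queries.* By (8), (10) and (11), $\|w_t\|=O(1+\|w_\lambda\|)$ for every $t$. So Step 1 costs $\tilde O(n(1+\|w_\lambda\|)/\eta^2)$ queries, and Step 3 costs $\tilde O(d/\gamma)$. The other steps use no queries, and $T=O(\log(1/\eta))$. ∎

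### Proof of Theorem 2

*Subsampling.* Replace the data by $O(1/\epsilon^2)$ examples drawn uniformly with replacement. Apply (4) to the empirical distribution. With probability $0.99$, every $\epsilon/2$-minimizer for the subsample is an $\epsilon$-minimizer for the original data. From now on $n=O(1/\epsilon^2)$, and all notation refers to the subsample. Read its labels, and let $\eta$ be the power of two in $(\epsilon/32,\epsilon/16]$.

*The sketch.* For uniform $i$, the variable $X_{ji}^2$ has mean $s_j^2$ and never exceeds $ns_j^2$. Its variance is thus at most $ns_j^4$. Lemma 1 with $t=2\sqrt n$ gives an estimate in $[s_j^2/2,\,3s_j^2/2]$. Doing this for all $j$ takes $\tilde O(d/\epsilon)$ queries.

If all the estimates vanish, then $X=0$ and we return $0$. Otherwise, normalizing them gives probabilities $\pi_j\ge s_j^2/3$. Apply Lemma 4 with $M=A^\top$ and $\rho=\eta^2$. Reading $Y$ takes $\tilde O(n/\eta^2)=\tilde O(\epsilon^{-4})$ queries.

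*The search over $\lambda$.* Let $v_\lambda$ be the output of Algorithm 2 with parameter $\lambda$. By Lemma 7,
$$L(v_\lambda)\le L(w_*)+5\eta+\frac\lambda2\big(1-\|v_\lambda\|^2\big),\qquad\|v_\lambda-w_\lambda\|^2\le\frac{10\eta}\lambda .\tag{12}$$
Run the algorithm for $\lambda=4,2,1,\dots,\eta$, stopping as soon as $\|v_\lambda\|>1$. This does not happen at $\lambda=4$, by (12) and $\|w_\lambda\|\le1/\lambda$. If it never happens, return $v_\eta$, whose error is at most $5.5\eta$.

Otherwise, bisect the last interval to find $\lambda_1<\lambda_2\le\lambda_1+\eta$ with $\|v_{\lambda_1}\|>1\ge\|v_{\lambda_2}\|$. Choose $\theta\in[0,1]$ such that
$$\theta\|v_{\lambda_1}\|^2+(1-\theta)\|v_{\lambda_2}\|^2=1 .$$
Then $w=\theta v_{\lambda_1}+(1-\theta)v_{\lambda_2}$ lies in $\mathbb B$. By convexity and (12),
$$L(w)-L(w_*)\le5\eta+\frac{\lambda_2-\lambda_1}2(1-\theta)\big(1-\|v_{\lambda_2}\|^2\big)\le5.5\eta\le\epsilon/2 .$$

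*Queries.* It remains to bound $\|w_\lambda\|$ in each call. For $\lambda\le\lambda'$, the monotonicity of $\partial L$ and the Cauchy–Schwarz inequality give
$$\big(\lambda\|w_\lambda\|-\lambda'\|w_{\lambda'}\|\big)\big(\|w_\lambda\|-\|w_{\lambda'}\|\big)\le0 .$$
If the first factor were positive, the second would be too. Hence $\lambda\|w_\lambda\|\le\lambda'\|w_{\lambda'}\|$.

Every call after the first has $\lambda\in[\lambda'/2,\lambda']$ for an earlier $\lambda'$ with $\|v_{\lambda'}\|\le1$. By (12), $\|w_\lambda\|\le2(1+\sqrt{10})$. So each of the $O(\log(2/\epsilon))$ calls uses $\tilde O(d/\epsilon+\epsilon^{-4})$ queries.

Choose the failure probabilities of the sketch and of all estimates to sum to at most $0.09$, and abort if the query bound is exceeded. The algorithm then succeeds with probability $9/10$. ∎

### Proof of Theorem 3

Let $n$ be the largest odd integer not exceeding $a/(100\epsilon)$. Let $\mathcal Z$ be the set of matrices in $\{\pm1\}^{d\times n}$ whose row sums $\sigma_1,\dots,\sigma_d$ all lie in $\{\pm1\}$.

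We use the following case of the adversary bound (Ambainis 2002). If every input in a promise set has at least $k$ single-entry changes that stay in the set and change the value of a Boolean function, then computing that function takes $\Omega(k)$ quantum queries. In $\mathcal Z$, flipping any of the $d(n+1)/2$ majority entries changes $\prod_j\sigma_j$. Thus recovering $\sigma$ takes $\Omega(dn)$ queries. We show that $O(\log2d)$ runs of a minimization algorithm recover it.

Given $Z\in\mathcal Z$, multiply each row by a random sign, randomly permute the entries within each row, and then randomly permute the rows. The result $Z'$ is uniform on $\mathcal Z$ and independent of the last permutation. Run the algorithm on $X=Z'/\sqrt d$ with all labels equal to $y$. Each query to $X$ is simulated by $O(1)$ queries to $Z$.

Let $\sigma'$ be the vector of row sums of $Z'$, and put $u=\sigma'/\sqrt d$. The mean of the examples is $u/n$. For each $i$, the number $u^\top x_i$ is an average of $d$ independent signs of mean $1/n$. So $V=\frac1n\sum_i(u^\top x_i)^2$ satisfies $\mathrm EV\le n^{-2}+d^{-1}$. By Markov's inequality, with probability $0.99$,
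$$\beta V/2\le50\beta\,(n^{-2}+d^{-1})\le\frac a{100n}.$$
The last step uses $d\ge100\beta/\epsilon$ and the smallness of $\epsilon$. On this event, every $\epsilon$-minimizer $w$ satisfies
$$-\frac{a\,w^\top u}n\le L(w)-L(0)\le L(u)-L(0)+\epsilon\le-\frac{0.98\,a}n .$$
Hence $\|w-u\|^2\le0.04$, and the signs of $w$ agree with $\sigma'$ in at least $0.96d$ coordinates.

The expected fraction of correct signs is therefore at least $0.89\cdot0.96>0.85$. Each row of $Z$ occupies a uniformly random position, independent of $Z'$, so each $\sigma_j$ is recovered with probability at least $0.85$. A majority vote over $O(\log2d)$ independent runs recovers all of $\sigma$ with probability $9/10$. One run must therefore use $\Omega(dn/\log2d)=\Omega\big(d/(\epsilon\log2d)\big)$ queries. ∎
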